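\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\ZMP}{\operatorname{ZMP}}
\newcommand{\LMP}{\operatorname{LMP}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\title{Widths and Approximation Errors of\\ Belief Networks of Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a layered network of unlimited depth can approximate distributions on $n$ bits when its first hidden layer has $m$ units.
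For real-valued units we show that the maximal Kullback-Leibler error is $\E(2S_n-2m)_+-O(\log n)$ bits, where $S_n$ is the number of heads in $n$ fair coin tosses. The formula is asymptotically exact up to and throughout the transition at $m=n/2$.
For binary units the maximal error is $(1-o(1))(n-m)$.
For a target drawn uniformly from the simplex, real-valued networks do asymptotically no better than the uniform distribution below width $n/2$, and their error tends to zero above it.
We also give explicit low-entropy targets that require nearly linear width, and we find the exact widths needed for mixtures of products and for Ising models on perfect graphs.
\end{abstract}

\section{Introduction}

A {\em deep belief network} (DBN)~\cite{HOT} generates data by passing a random state down through a stack of layers. Its visible units have no lateral connections. Hence the visible distribution on $\Xcal=\{-1,1\}^n$ has the form
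\begin{equation}\label{eq:mix}
q(x)=\int p_{hW+B}(x)\,\nu(dh),\qquad
p_\theta(x)=\prod_{j=1}^n\frac{1}{1+e^{-2\theta_jx_j}} .
\end{equation}
Here $h$ is the state of the $m$ units adjacent to the visible layer, $W\in\R^{m\times n}$ and $B\in\R^n$ are weights and biases, and $\nu$ is produced by the rest of the network. The same form describes deep Boltzmann machines. With $h\in\R^m$ it also describes every decoder that ends in a layer of independent sigmoid units.

Sutskever and Hinton~\cite{SH} proved that narrow DBNs become universal approximators at exponential depth. The depth was reduced in~\cite{LB,MA}.
Mont\'ufar and Morton~\cite{MM} bounded the maximal and the expected Kullback-Leibler errors of smaller networks from above; see also~\cite{M14}.
They also isolated the model that bounds what depth can achieve: the {\em zonoset mixture of products} $\ZMP_{n,m}$, in which $\nu$ is an arbitrary distribution on $\{0,1\}^m$. They showed that it is universal only if $m\geq n-1$.
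This does not say how large the error of a narrower network is. The survey~\cite{MRA} observes that lower bounds on the maximal divergence were available only for exponential families.

We determine this error, both for binary and for real-valued hidden units. In bits, and for $m$ well below $n/2$, the answers are $n-m$ and $n-2m$, up to $O(\log n)$.
The real-valued case is the harder one. A single real unit already gives a full-dimensional model with arbitrarily many mixture components, so counting parameters or components gives no bound.

The closest earlier results concern the signs of the vectors $hW$.
Cover~\cite{Cover} counted the orthants met by a generic subspace and found a transition at dimension $n/2$. Alon, Frankl, and R\"odl~\cite{AFR} bounded the dimension needed to realize a family of sign vectors. Grivas, Vergari, and Lopez~\cite{GVL} studied the resulting bottleneck of sigmoid output layers.
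Divergences also depend on the magnitudes of the entries of $hW$, which leads to likelihood ratios in logistic regression. These are understood for Gaussian $W$~\cite{SCC}. For arbitrary $W$ and an arbitrary true parameter, Chardon, Pathak, and Zhivotovskiy~\cite{CPZ} showed that the worst-case order is $m\log(en/m)$ when $m\geq3$. We compute the exact worst-case mean under the uniform distribution, for all $n$ and $m$.

Section~\ref{sec:models} introduces the models. Section~\ref{sec:geometry} treats the likelihoods attained by their kernels and the submodels they contain. Section~\ref{sec:errors} contains the main results on approximation errors, and Section~\ref{sec:discussion} discusses them. The proofs are collected in the Appendix.

\section{Low-rank mixtures of products and their kernels}\label{sec:models}

We write $\log$ for the logarithm to base two and $\ln$ for the natural logarithm. Entropies $H(p)$ and divergences are in bits. For a set $\Mcal$ of distributions on $\Xcal$, let
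\[
D(p\|\Mcal)=\inf_{q\in\Mcal}\sum_xp(x)\log\frac{p(x)}{q(x)},\qquad D(\Mcal)=\sup_pD(p\|\Mcal).
\]
The set of mixtures of $k$ product distributions is denoted by $\Mcal_{n,k}$.

\begin{definition}
The {\em low-rank mixture of products} $\LMP_{n,m}$ is the union of the sets $\conv\{p_\theta\colon\theta\in\Theta\}$ over all affine subspaces $\Theta\subseteq\R^n$ of dimension at most $m$.
\end{definition}

This is the set of all distributions~\eqref{eq:mix} with $\nu$ a probability measure on $\R^m$. Whatever the number and the widths of the remaining layers, it contains the visible distributions of
\begin{itemize}
\item networks with $m$ binary units in the first hidden layer, so that $\ZMP_{n,m}\subseteq\LMP_{n,m}$;
\item networks with $m$ real-valued units in that layer, stochastic or deterministic;
\item networks with any number of units in that layer and $\operatorname{rank}W\leq m$.
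\end{itemize}
Conversely, every element of $\LMP_{n,m}$ is a limit of binary DBN distributions with $\operatorname{rank}W\leq m$. It suffices to use one hidden unit per mixture component, as in~\cite[Corollary~11]{MM}.
By~\cite[Proposition~7]{MM}, the model $\LMP_{n,1}$ is already full-dimensional.

The distributions $p_\theta$, $\theta\in\Theta$, are the rows of the kernel from the first hidden layer to the visible layer. The following function records how well the best row fits a given state.

\begin{definition}
The {\em loss} of a set $\Theta\subseteq\R^n$ at $x\in\Xcal$ is $\ell_\Theta(x)=\inf_{\theta\in\Theta}\big(-\log p_\theta(x)\big)$.
\end{definition}

Every mixture $q$ of the rows satisfies $q(x)\leq2^{-\ell_\Theta(x)}$. Our results are expressed through
\begin{equation}
\eps(n,m):=\E(2S_n-2m)_+=2^{1-n}\sum_{i>m}(i-m)\binom ni ,
\end{equation}
where $S_n$ is binomial with parameters $n$ and $1/2$, and $t_+=\max\{t,0\}$. By the inequalities of Jensen and Hoeffding,
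\begin{equation}\label{eq:eps}
0\leq\eps(n,m)-(n-2m)_+\leq n\,e^{-(n-2m)^2/(2n)} .
\end{equation}
If $2m=n+(t+o(1))\sqrt n$, then $\eps(n,m)\sim\sqrt n\,\E(Z-t)_+$, with $Z$ standard normal.

\begin{example}\label{ex:run}
Let $m=1$ and $\theta_j=h\omega^{-j}$, with $\omega$ large. A suitable $h$ saturates the units in the initial run of equal entries of $x$, and leaves the others nearly uniform. For uniform $x$ this run has mean length $2-2^{1-n}$. The mean loss of these rows tends to $n-2+2^{1-n}=\eps(n,1)$.
\end{example}

\section{Geometry and likelihoods of low-rank kernels}\label{sec:geometry}

We begin by extending Example~\ref{ex:run}, using polynomials with prescribed sign changes as in~\cite{AFR}.
Let $\tau(x)$ be the largest $t\leq n$ such that $x_1,\ldots,x_t$ has fewer than $m$ sign changes, with $\tau=0$ if $m=0$. Let $u_x$ be the uniform distribution on the cylinder set $\{y\colon y_j=x_j\text{ for all }j\leq\tau(x)\}$.

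\begin{proposition}\label{prop:cyl}
Let $0\leq m\leq n$. There are $m$-dimensional linear spaces $\Theta_\omega\subseteq\R^n$ such that, as $\omega\to\infty$, each $u_x$ is a limit of rows $p_\theta$ with $\theta\in\Theta_\omega$. For uniform $x$ one has $\E(n-\tau(x))=\eps(n,m)$.
\end{proposition}

Two lemmas show that no kernel does better. The first replaces a visible unit with a random state by a unit that is either deleted or carries a Gaussian observation. We apply it to one unit at a time, in the manner of McDiarmid's comparison of random orientations with percolation~\cite{McD}.

\begin{lemma}\label{lem:compare}
Let $x\in\{-1,1\}$ and $\beta\in\{0,1\}$ be uniform. Let $\xi$ be a centered Gaussian with $\E|\xi|=\ln2$, independent of $\beta$. For every convex $\psi\colon\R\to[0,\infty]$ that is finite somewhere,
\[
\E\inf_t\big(\psi(t)+\ln(1+e^{-2xt})\big)\;\geq\;\E\inf_t\big(\psi(t)+2\beta|t-\xi|\big).
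\]
\end{lemma}

\begin{lemma}\label{lem:cube}
Let $g$ be a standard Gaussian vector in $\R^n$, and let $\Theta$ be an affine subspace of codimension $k$. Then $\E\min_{\theta\in\Theta}\|g-\theta\|_1\geq k\sqrt{2/\pi}$.
\end{lemma}

By duality, Lemma~\ref{lem:cube} says that coordinate sections minimize the mean width among central sections of the cube. The analogue for volume is Vaaler's theorem~\cite{Vaaler}, and surface area is treated in~\cite{Karasev,Zw}. Our proof uses a bound on the distances of faces from the origin, which is also the basis of the argument of Rogers presented in~\cite{Karasev}.

\begin{theorem}\label{thm:loss}
Let $x\in\Xcal$ be uniform, and let $R$ be a uniformly random subset of $\{1,\ldots,n\}$. Every affine subspace $\Theta\subseteq\R^n$ satisfies
\[
\E\,\ell_\Theta(x)\geq2\,\E\big(|R|-\dim\Theta_R\big),
\]
where $\Theta_R$ is the projection of $\Theta$ to the coordinates in $R$. For all $0\leq m\leq n$,
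\[
\inf_{\dim\Theta\leq m}\E\,\ell_\Theta(x)=\eps(n,m).
\]
\end{theorem}

\subsection{Submodels and repulsion between visible units}

Approximation to arbitrary accuracy can require much more width than approximation with small error. One obstruction is repulsion between visible units, however weak. It is detected by writing ratios of visible probabilities as posterior expectations, as in Holland's Dutch identity~\cite{Holland}.

\begin{proposition}\label{prop:repel}
Partition the visible units into $c$ blocks, and let $N_i(x)$ be the number of positive entries of $x$ in block $i$. Let $p(x)\propto\exp\sum_if_i(N_i(x))$, with each $f_i$ strictly concave. If $p\in\overline{\LMP_{n,m}}$, then $m\geq n-c$.
\end{proposition}

\begin{corollary}\label{cor:sub}
Let $\Mcal$ be the closure of $\ZMP_{n,m}$ or the closure of $\LMP_{n,m}$.
\begin{itemize}
\item For $k\leq n$, the model $\Mcal$ contains $\Mcal_{n,k}$ iff $m\geq k-1$.
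\item Let $G$ be a perfect graph on the visible units. Then $\Mcal$ contains all Ising distributions on $G$ iff $m$ is at least the vertex cover number of $G$.
\end{itemize}
Moreover, $D(\LMP_{n,m})=0$ iff $m\geq n-1$.
\end{corollary}

In~\cite{MM} the largest $k$ with $\Mcal_{n,k}\subseteq\ZMP_{n,m}$ was placed between $m+1$ and $((m+1)n+2^m)/(n+1)$. By the first item, it equals $m+1$ for every $m\leq n-2$.

\section{Approximation errors at arbitrary depth}\label{sec:errors}

We now pass from single states to distributions. The weights may now depend on the target, and the mixture weights have to be shared among its states. The following is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n\geq2$.
\begin{itemize}
\item {\em Real-valued units.} Let $0\leq m\leq n-2$ and $\mu=\eps(n,m+1)$. Then
\[
\Big(1-\frac Cn\log\frac{n}{\min\{\mu,1\}}\Big)\,\mu\;\leq\;D(\LMP_{n,m})\;\leq\;\eps(n,m).
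\]
In particular, $D(\LMP_{n,m})=\eps(n,m)-O(\log n)$ uniformly in $m$, and
\[
D(\LMP_{n,m})=(1-o(1))\,\eps(n,m)\qquad\text{whenever }m\leq n/2+o(n).
\]
\item {\em Binary units.} Let $0\leq m\leq n-1$. Then
\[
\Big(1-\frac{C\log n}{n}\Big)(n-m)\;\leq\;D(\ZMP_{n,m})\;\leq\;n-m.
\]
\end{itemize}
\end{theorem}

The lower bounds apply at every depth and with weights of any size. For binary units, and for real-valued units with $\mu\geq1$, the target in the proof is uniform on $O(n^{10})$ states.

For a typical point of the simplex, the dependence on the width is abrupt. Let $u$ be the uniform distribution on $\Xcal$, and let $\gamma$ be Euler's constant.

\begin{theorem}\label{thm:expected}
Let $p$ be drawn uniformly from the probability simplex. As $n\to\infty$:
\begin{itemize}
\item If $m\leq n/2-2\sqrt n\log n$, then $\E D(p\|\LMP_{n,m})\to(1-\gamma)/\ln2$, which is also the limit of $\E D(p\|u)$.
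\item If $m\geq n/2+2\sqrt n\log n$, then $\E D(p\|\LMP_{n,m})\to0$.
\end{itemize}
\end{theorem}

The targets above are random. At the cost of a logarithmic factor in the width, they can be made explicit. The argument rescales coordinates, as in Forster's bound on sign rank~\cite{Forster}.

\begin{proposition}\label{prop:explicit}
Let $n\geq6$ and $k=2\lceil\log n\rceil$. If every set of $k$ coordinates is uniformly distributed under $p$, then
\[
D(p\|\LMP_{n,m})\geq n-H(p)-(4k+1)(m+1)-1 .
\]
\end{proposition}

Dual BCH codes give such distributions with $H(p)=O(\log^2n)$, see~\cite{ABI}. Every network of width $m=o(n/\log n)$ has error $n-o(n)$ on them, as does the uniform distribution.

\section{Discussion}\label{sec:discussion}

When depth is unlimited, the first hidden layer determines the worst-case error. A binary unit in that layer removes one bit of error, and so the partition models used in~\cite{MM} are asymptotically optimal for a given width. A real-valued unit removes two bits, until the width approaches $n/2$. The error is exponentially small for $m\geq(1/2+\delta)n$ with $\delta>0$ fixed, but it vanishes only at $m=n-1$.

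Mont\'ufar and Morton suggested replacing the cube of hidden states by the vertices of another low-dimensional polytope. Theorem~\ref{thm:main} measures what this can achieve: no $m$-dimensional polytope, however many vertices it has, reduces the maximal error below $n-2m-O(\log n)$.

Our upper bounds use unbounded weights and an unrestricted distribution $\nu$. We have not determined how large the upper layers must be to attain them. We also leave open whether the logarithmic factor in Proposition~\ref{prop:explicit} is needed, whether Corollary~\ref{cor:sub} extends to all graphs for binary units, and what replaces $\eps(n,m)$ for softmax visible units.

\appendix
\section*{Proofs}

\subsection*{Geometry and likelihoods of low-rank kernels}

\begin{proof}[Proof of Proposition~\ref{prop:cyl}]
For $m=0$ take $\Theta_\omega=\{0\}$. Otherwise let $\Theta_\omega$ consist of the vectors $(\omega^{-j}f(j))_{j=1}^n$, where $f$ is a polynomial of degree less than $m$. Given $x$, place a root halfway between each two consecutive indices at which $x_1,\ldots,x_{\tau(x)}$ changes sign. This gives an admissible $f$ with $x_jf(j)>0$ for $j\leq\tau(x)$. The vector with entries $\theta_j=\omega^{\tau(x)+1/2-j}f(j)$ lies in $\Theta_\omega$. As $\omega\to\infty$, we have $x_j\theta_j\to\infty$ for $j\leq\tau(x)$ and $\theta_j\to0$ for the other $j$. Thus $p_\theta\to u_x$.

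For uniform $x$, the sign changes are independent events of probability $1/2$. Hence
\[
\E\tau=\sum_{j=1}^n\PP(S_{j-1}<m)=2\,\E\min\{S_n,m\}=n-\eps(n,m).
\]
The middle equality holds because $\min\{S_n,m\}$ counts the heads that are preceded by fewer than $m$ heads.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Both functions added to $\psi$ are $2$-Lipschitz. Replacing $\psi(t)$ by $\inf_v(\psi(v)+2|t-v|)$ therefore changes neither side, and we may assume that $\psi$ is finite and $2$-Lipschitz.

A finite convex function $F$ that is bounded below satisfies
\[
\inf F=F(0)-\int_0^\infty(-F'(t))_+\,dt-\int_{-\infty}^0(F'(t))_+\,dt .
\]
Both added functions have mean $\ln2$ at $t=0$. It suffices to show that each integral has at least as large a mean on the Gaussian side. By symmetry we treat only $t>0$.

Write $b=b(t)=-\psi'(t)$, which is nonincreasing with values in $[-2,2]$, and $T=\tanh t$. The derivative of $\ln(1+e^{-2xt})$ is $T-x$. By convexity of the positive part,
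\begin{align*}
(b+1-T)_+&\leq\tfrac{1+T}2\,b_++\tfrac{1-T}2\,(b+2),\\
(b-1-T)_+&\leq\tfrac{1-T}2\,b_++\tfrac{1+T}2\,(b-2)_+=\tfrac{1-T}2\,b_+ .
\end{align*}
So the mean integrand on the logistic side is at most $\frac12b_++\frac14(1-T)(b+2)$. On the Gaussian side it equals $\frac12b_++\frac12\PP(\xi>t)(b+2)$. It remains to prove
\begin{equation}\label{eq:cross}
\int_0^\infty(b(t)+2)\,G(t)\,dt\geq0,\qquad\text{where } G(t)=\PP(\xi>t)-\tfrac12(1-\tanh t).
\end{equation}

We have $G(0)=G(\infty)=0$ and $\int_0^\infty G=\frac12\E|\xi|-\frac12\ln2=0$. Let $\sigma^2$ be the variance of $\xi$, and put $y=t^2$. Comparing the two densities shows that $G'(t)<0$ iff $2\ln\cosh\sqrt y-y/(2\sigma^2)$ exceeds a certain constant. This expression is concave in $y$, since $\tanh(t)/t$ is decreasing. Hence $\{t>0\colon G'(t)<0\}$ is an interval. It follows that there is a $t_0$ with $G\geq0$ on $(0,t_0)$ and $G\leq0$ on $(t_0,\infty)$. The integral in~\eqref{eq:cross} equals $\int_0^\infty(b(t)-b(t_0))G(t)\,dt$, whose integrand is nonnegative.
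\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Write $\Theta=B+V$ with $V$ linear. Let $Q=V^\perp\cap[-1,1]^n$ and $w(z)=\max_{a\in Q}\langle a,z\rangle$. By duality, $\min_{\theta\in\Theta}\|g-\theta\|_1=w(g-B)$. Since $w$ is convex and even,
\[
\E w(g-B)=\tfrac12\E\big(w(g-B)+w(g+B)\big)\geq\E w(g).
\]

1) For a face $F$ of $Q$, let $c_F$ be the point of its affine hull closest to the origin. Let $\Pi_F$ be the orthogonal projection onto its direction space, so that $\Pi_Fc_F=0$. The affine hull is cut out of the $k$-dimensional space $V^\perp$ by equations $a_j=\pm1$, on at least $k-\dim F$ coordinates. Therefore
\[
\|c_F\|_2^2\geq k-\dim F .
\]
Let $\pi\colon\R^n\to Q$ be the nearest point map. The preimages of the relative interiors of the faces are convex and partition $\R^n$. On the preimage belonging to $F$ we have $\pi(z)=c_F+\Pi_Fz$.

2) Fix $g$. The path $a(t)=\pi(tg)$, $t\geq0$, starts at $0$ and is continuous and piecewise affine. Let $F(t)$ be the face containing $a(t)$ in its relative interior, and put $\rho(t)=\|\Pi_{F(t)}g\|_2^2$. For all but finitely many $t$ we have $a'(t)=\Pi_{F(t)}g$, so $\langle g,a'\rangle=\rho$ and $\langle a,a'\rangle=t\rho$. Thus
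\[
\int_0^t\rho(v)\,dv=\langle g,a(t)\rangle\leq w(g),\qquad
\int_0^t2v\rho(v)\,dv=\|a(t)\|_2^2\geq k-\dim F(t)+t^2\rho(t).
\]
The map $g\mapsto\pi(tg)$ is Lipschitz, and its divergence is $t\dim F(t)$ almost everywhere. Gaussian integration by parts gives $\E\langle g,a(t)\rangle=t\,\E\dim F(t)$. With $r=\E\rho$ we obtain
\begin{equation}\label{eq:integral}
k+t^2r(t)\leq\int_0^t\Big(2v+\frac1t\Big)r(v)\,dv\quad\text{for all }t>0,\qquad\int_0^\infty r\leq\E w(g).
\end{equation}

3) Let $M(z)=\int_0^\infty e^{-zy-y^2/2}\,dy$. Then $M(0)=\sqrt{\pi/2}$, $M'=zM-1$, and $M''=M+zM'$. On $[0,\infty)$ the function $M''$ is positive and bounded, with integral $-M'(0)=1$. Hence $\phi(t)=t^{-2}M''(1/t)$ is a probability density on $(0,\infty)$. With $z=1/v$,
\begin{align*}
\int_v^\infty\Big(2v+\frac1t\Big)\phi(t)\,dt
&=\int_0^z\Big(\frac2z+y\Big)M''(y)\,dy\\
&=2M(z)+zM'(z)-M(z)+M(0)=v^2\phi(v)+\sqrt{\pi/2}.
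\end{align*}
Integrate the first inequality of~\eqref{eq:integral} against $\phi$. The finite term $\int t^2\phi(t)r(t)\,dt$ appears on both sides and cancels. This leaves $k\leq\sqrt{\pi/2}\int_0^\infty r\leq\sqrt{\pi/2}\;\E w(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
We have $\ell_\Theta(x)\ln2=\inf_{\theta\in\Theta}\sum_j\ln(1+e^{-2x_j\theta_j})$. Replace the summands one at a time by $2\beta_j|\theta_j-\xi_j|$, using independent copies of $(\beta,\xi)$. At step $j$, condition on the randomness in the other summands. Let $\psi(t)$ be the infimum of their sum over $\{\theta\in\Theta\colon\theta_j=t\}$. This function is convex, nonnegative, and finite somewhere. By Lemma~\ref{lem:compare}, the step does not increase the expected infimum.

Put $R=\{j\colon\beta_j=1\}$. Applying Lemma~\ref{lem:cube} conditionally on $R$, and rescaling to $\E|\xi_j|=\ln2$, we get
\[
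\E\,\ell_\Theta(x)\ln2\;\geq\;2\,\E\min_{\theta\in\Theta}\sum_{j\in R}|\theta_j-\xi_j|\;\geq\;2\ln2\cdot\E\big(|R|-\dim\Theta_R\big).
\]
If $\dim\Theta\leq m$, then $|R|-\dim\Theta_R\geq(|R|-m)_+$, and so $\E\ell_\Theta\geq\eps(n,m)$. Proposition~\ref{prop:cyl} shows that this value is approached.
\end{proof}

\subsubsection*{Submodels and repulsion between visible units}

\begin{proof}[Proof of Proposition~\ref{prop:repel}]
Let $x^j$ be $x$ with its $j$th entry reversed. For a positive distribution $q$, a vector $a\in\R^n$, and a state $x$ with $a_jx_j=|a_j|$ for all $j$, put
\[
\Phi_q(a,x)=\sum_j|a_j|\ln\frac{q(x^j)\,q(-x^j)}{q(x)\,q(-x)} .
\]
Let $q$ be a finite mixture of rows with $\theta\in B+V$, where $\dim V\leq m$. Then $q(x^j)/q(x)=\E[e^{-2\theta_jx_j}\mid x]$, and Jensen's inequality gives
\[
\Phi_q(a,x)\geq-2\,\E[\langle a,\theta\rangle\mid x]+2\,\E[\langle a,\theta\rangle\mid-x].
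\]
For $a\in V^\perp$ the right side is zero.

Let $U$ be the $(n-c)$-dimensional space of vectors whose entries sum to zero on each block, and let $0\neq a\in U$. On a block $i$ where $a$ is nonzero, its positive entries and its negative entries have the same total absolute value. The contribution of this block to $\Phi_p(a,x)$ is therefore a positive multiple of the sum of two second differences $f_i(N+1)+f_i(N-1)-2f_i(N)$, taken at $N=N_i(x)$ and $N=N_i(-x)$. Thus $\Phi_p(a,x)<0$.

The pairs $(a,x)$ with $a\in U$ and $\|a\|_2=1$ form a compact set, so $\Phi_q<0$ on this set for all $q$ close to $p$. For such a mixture $q$ we must have $U\cap V^\perp=\{0\}$, and hence $m\geq n-c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
1) The distribution proportional to
\[
1+|\{j\leq k\colon x_j=1\}|=\sum_{j\leq k}\big(\tfrac1k+\mathbf 1_{\{x_j=1\}}\big)
\]
lies in $\Mcal_{n,k}$. Proposition~\ref{prop:repel}, with one block of size $k$ and $n-k$ singletons, shows that it requires $m\geq k-1$. Conversely, the hidden states $0,e_1,\ldots,e_m$ can be given arbitrary natural parameters, so $\Mcal_{n,m+1}\subseteq\ZMP_{n,m}$.

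2) Let $\alpha$ be the independence number of $G$, so that its vertex cover number is $n-\alpha$. A perfect graph can be partitioned into $\alpha$ cliques. With these blocks, $f_i(N)=-N^2$ defines an Ising distribution on $G$ that requires $m\geq n-\alpha$. Conversely, let the visible units of a vertex cover copy the hidden units, in the limit of large weights. In an Ising distribution on $G$, the other units are conditionally independent given the cover, with natural parameters affine in its state.

3) By the first item with $k=n$, zero error requires $m\geq n-1$. For the converse we may assume that $n\geq2$ and that the target $p$ is positive. For $y=(x_2,\ldots,x_n)$ put $t(y)=\frac12\ln\big(p(1,y)/p(-1,y)\big)$. After replacing $y$ by $-y$ if necessary, $t_0:=t(\mathbf 1)\leq t(-\mathbf 1)$. Consider the hyperplane $\theta_1+\omega^{-2}\sum_{j\geq2}\theta_j=t_0$.

Given $y$, set $\theta_j=\omega x_j$ for $j\geq2$. If $t(y)\neq t_0$, add $\omega^2(t_0-t(y))$ to one of these entries that has the same sign; such an entry exists by the choice of $t_0$. On the hyperplane, $\theta_1\to t(y)$ and $x_j\theta_j\to\infty$ for $j\geq2$, as $\omega\to\infty$. Mixing these rows according to the marginal of $y$ gives $p$ in the limit.
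\end{proof}

\subsection*{Approximation errors at arbitrary depth}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1) {\em Upper bounds.} For any $p$, the distribution $q=\sum_xp(x)u_x$ lies in $\overline{\LMP_{n,m}}$ by Proposition~\ref{prop:cyl}. It satisfies $q(x)\geq p(x)2^{\tau(x)-n}$. The model is invariant under the entrywise products $x\mapsto zx$ with $z\in\Xcal$. Hence, for every $z$,
\[
D(p\|\LMP_{n,m})\leq\sum_xp(x)\big(n-\tau(zx)\big).
\]
Averaging over $z$ gives $\eps(n,m)$. For binary units, copy the hidden layer to $m$ visible units and make the others uniform, as in~\cite{MM}. This gives $q\geq2^{m-n}p$.

2) {\em Setting for the lower bounds.} We enlarge the set of natural parameters of the kernel to a set $\Theta$ containing $0$, so that $0\leq\ell_\Theta\leq n$.

In the real case, $\Theta$ is the linear span, of dimension at most $m+1$. Theorem~\ref{thm:loss} gives $\E\ell_\Theta\geq\mu$.

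In the binary case, $\Theta=\{hW+B\colon h\in\{0,1\}^m\}\cup\{0\}$. Then $\sum_x2^{-\ell_\Theta(x)}\leq2^m+1$. Jensen's inequality gives $\E\ell_\Theta\geq\mu$, where now $\mu:=n-\log(2^m+1)$. For $n\geq4$ we have $\mu\geq(1-2/n)(n-m)\geq1/2$.

Let $s=\lceil n^{10}/\min\{\mu,1\}\rceil$. We may assume that $n$ is large and that $s\leq2^{n/16}$, since otherwise the claimed lower bounds are nonpositive for large $C$.

3) {\em There are few loss functions.} Let $\Gamma$ be the set of multiples of $1/(3n^2)$ in $[-n,n]$. The {\em type} of $\theta\in\R^n$ is the list of signs of $\theta_j-c$, for all $j$ and all $c\in\Gamma$. Call $\Theta$ and $\Theta'$ equivalent if the same types occur in both.

The function $\log(1+e^{-2t})$ is $3$-Lipschitz. It exceeds $2n$ for $t<-n$ and is at most $n^{-2}$ for $t>n$. So if $\theta$ and $\theta'$ have the same type and $-\log p_\theta(x)\leq2n$, then $|\log p_\theta(x)-\log p_{\theta'}(x)|\leq1/n$. Equivalent sets therefore satisfy
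\begin{equation}\label{eq:equiv}
|\ell_\Theta(x)-\ell_{\Theta'}(x)|\leq1/n\qquad\text{for all }x .
\end{equation}
In the real case $\ell_{\Theta'}(x)$ is either $0$ or at least $1$. Indeed, either some $\theta\in\Theta'$ has $x_j\theta_j>0$ for all $j$ and can be scaled up, or every row gives $x$ probability at most $1/2$. In that case~\eqref{eq:equiv} implies $\ell_\Theta\geq(1-1/n)\ell_{\Theta'}$.

There are at most $2^{O(n^6)}$ equivalence classes. To see this, we use that $L$ real polynomials of degree at most $d$ in $N\leq L$ variables have at most $(O(dL/N))^N$ sign vectors in $\{-,0,+\}^L$~\cite{PR}. In the binary case the class is determined by the signs of $2^mn|\Gamma|$ affine functions of the at most $n^2$ entries of $(W,B)$. In the real case write $\Theta$ as the row space of an $(m+1)\times n$ matrix. A type occurs iff a system of $n|\Gamma|=O(n^4)$ linear equations and strict inequalities in $m+1$ unknowns is solvable. Solvability is determined by the signs of the minors of the augmented matrix~\cite{OM}, which is the same matrix for all types. These minors are $2^{O(n^4)}$ polynomials of degree at most $n$ in at most $n^2$ variables.

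4) {\em The target.} Draw $s$ independent uniform states. By Hoeffding's inequality, some two of them are at Hamming distance less than $n/4$ with probability at most $s^2e^{-n/8}=o(1)$. For a fixed $\Theta'$, the multiplicative Chernoff bound shows that the sample mean of $\ell_{\Theta'}$ is below $(1-1/n)\mu$ with probability at most $e^{-s\mu/(2n^3)}\leq e^{-n^7/2}$. Take a union bound over one representative of each class, and apply step~3. We obtain a code $\Ccal$ with $s$ words and minimum distance at least $n/4$ such that
\begin{equation}\label{eq:sample}
\frac1s\sum_{x\in\Ccal}\ell_\Theta(x)\geq\Big(1-\frac3n\Big)\mu\qquad\text{for every }\Theta\text{ from step 2}.
\end{equation}
Let $p$ be uniform on $\Ccal$.

5) {\em One row cannot serve two codewords.} Distinct $x,x'\in\Ccal$ satisfy $p_\theta(x)p_\theta(x')\leq4^{-n/4}$. So each row exceeds $2^{-n/4}$ on at most one codeword. Fix $\Theta$, and put
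\[
r(x)=\begin{cases}2^{-\ell_\Theta(x)}&\text{if }\ell_\Theta(x)\leq n/8,\\ s^2\,2^{-\ell_\Theta(x)}&\text{otherwise.}\end{cases}
\]
Every $\theta\in\Theta$ satisfies
\[
\sum_{x\in\Ccal}\frac{p_\theta(x)}{r(x)}\leq1+s\,2^{-n/8}+\frac1s\leq1+\frac2s .
\]
The same bound holds for every mixture $q$ of the rows. Moreover, $-\log r(x)\geq(1-16\log(s)/n)\,\ell_\Theta(x)$. Jensen's inequality and~\eqref{eq:sample} give
\[
D(p\|q)\geq-\frac1s\sum_{x\in\Ccal}\log r(x)-\log\sum_{x\in\Ccal}\frac{q(x)}{r(x)}
\geq\Big(1-\frac{16\log s}n\Big)\Big(1-\frac3n\Big)\mu-\frac3s .
\]
Since $1/s\leq\mu/n^{10}$ and $\log s\leq11\log(n/\min\{\mu,1\})$, both lower bounds follow.

6) {\em Asymptotics.} Put $T_i=\PP(S_n\geq i)$, so that $\eps(n,m)=2\sum_{i>m}T_i$. Then $\eps(n,m)-\eps(n,m+1)\leq2$. This gives the additive estimate, which is trivial if $\mu<1$.

For $i\leq n/2+o(n)$ we have $\binom n{i+1}/\binom ni\geq1-o(1)$. Using this for any fixed number of consecutive indices shows that $\PP(S_n=i)=o(T_i)$, that is, $T_{i+1}/T_i\to1$. The same reasoning applied to the sequence $T_i$ gives $T_{m+1}=o(\eps(n,m))$. Hence $\mu\sim\eps(n,m)$ for $m\leq n/2+o(n)$. In this range $\mu\geq2^{-o(n)}$, and the multiplicative estimate follows.
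\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expected}]
The second item follows from Theorem~\ref{thm:main} and~\eqref{eq:eps}.

For the first, write $p(x)=Y_x/\sum_yY_y$ with independent standard exponential variables $Y_x$. By~\cite{MR},
\[
\E D(p\|u)\ln2=1+\ln2^n-\sum_{i=1}^{2^n}\frac1i\;\longrightarrow\;1-\gamma .
\]
By the law of large numbers, $D(p\|u)\ln2\to\E[Y_x\ln Y_x]=1-\gamma$ in probability as well. Since $u\in\LMP_{n,m}$, it suffices to show that $D(p\|u)-D(p\|\LMP_{n,m})\to0$ in probability.

With probability tending to one, $\sum_xY_x=(1+o(1))2^n$, $\max_xY_x\leq n$, and
\begin{equation}\label{eq:flat}
\sum_xY_x\min\{p_\theta(x),n^{-4}\}\leq1+2/n\qquad\text{for all }\theta\in\R^n .
\end{equation}
To prove~\eqref{eq:flat}, fix a product distribution. At $t=n^3/2$, the moment generating function of the sum is at most $\exp(t+t^2n^{-4})$. So the sum exceeds $1+1/n$ with probability at most $e^{-n^2/4}$. Take a union bound over the $(n^3+1)^n$ product distributions whose marginals are multiples of $n^{-3}$. Every $p_\theta$ is within $\ell_1$-distance $n^{-2}$ of one of these, which changes the sum by at most $1/n$.

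Now let $q$ be a mixture of rows from an affine space $\Theta$ of dimension at most $m$. Put $U=\{x\colon\ell_\Theta(x)<4\log n\}$. Each $x\in U$ is within Hamming distance $4\log n$ of the sign vector of some $\theta\in\Theta$, where zero counts as negative. These sign vectors shatter no set of $m+1$ coordinates, because those coordinates satisfy an affine equation on $\Theta$. By the Sauer-Shelah lemma and Hoeffding's inequality,
\[
2^{-n}|U|\leq(n+1)^{4\log n}\,\PP(S_n\leq m)\leq(n+1)^{4\log n}e^{-8\log^2n}\leq e^{-4\log^2n}.
\]
Hence $p(U)=o(1/n)$. Outside $U$ every row is at most $n^{-4}$, so~\eqref{eq:flat} gives $\sum_{x\notin U}p(x)2^nq(x)\leq1+o(1)$. Therefore
\[
D(p\|u)-D(p\|q)=\sum_xp(x)\log\big(2^nq(x)\big)\leq n\,p(U)+\frac1{\ln2}\sum_{x\notin U}p(x)\big(2^nq(x)-1\big)\leq o(1),
\]
uniformly in $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Let $V$ be the linear span of the natural parameters of $q\in\LMP_{n,m}$, of dimension $d\leq m+1$. We use the following result from~\cite[Lemma~1]{CLM}. For every $\delta>0$ there is a diagonal matrix $\Lambda$ with diagonal entries in $[0,1]$, at most $d/\delta$ of them different from $1$, such that the orthogonal projection $\Pi$ onto $\Lambda V$ has $\Pi_{jj}\leq\delta$ for all $j$. Take $\delta=1/(4k)$.

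Draw $x$ from $p$, and let $y=\Pi x$. Moments of order at most $k$ are the same as for uniform $x$. Hence $\E\|y\|_2^2\leq d$ and $\E y_j^k\leq(k\Pi_{jj})^{k/2}\leq2^{-k}\leq n^{-2}$. So $\|y\|_\infty\leq1$ with probability at least $1-1/n$.

On this event, $\alpha_j=\Lambda_{jj}(1-x_jy_j)/2$ lies in $[0,1]$, and $\sum_j\alpha_jx_j\theta_j=\frac12\langle x-y,\Lambda\theta\rangle=0$ for all $\theta\in V$. The binary entropy function $H_2$ satisfies $\log(1+e^{-2t})\geq H_2(\alpha)-2\alpha t/\ln2$ and $H_2(\alpha)\geq4\alpha(1-\alpha)$. Thus
\[
\ell_V(x)\geq\sum_jH_2(\alpha_j)\geq\sum_{j\colon\Lambda_{jj}=1}(1-y_j^2)\geq n-4kd-\|y\|_2^2 .
\]
Outside this event $\ell_V(x)\geq0$. It follows that $\E\ell_V\geq n-(4k+1)d-1$. Finally, $D(p\|q)\geq\E\ell_V-H(p)$.
\end{proof}

\end{document}
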